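# The Price of Not Knowing the Change in Bandit Quickest Detection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent watches $M$ independent Gaussian streams, one stream per time step. At an unknown time, the means of an unknown set of streams shift by unknown, possibly unequal amounts. We determine, for every $M$ and up to absolute constants, how much slower the agent must be than an oracle that is told the shifts but not their locations. With average run length $\gamma$, the oracle's worst-case delay has order $\min_s(\log\gamma+M/s)/\mu_{(s)}^2$, where $\mu_{(s)}$ is the $s$th largest absolute shift. Over bounded shifts for which this is at most $\sqrt\gamma$, the smallest achievable worst-case ratio to the oracle has order

$$1+\log\Big(1+\frac{\bar M}{\log\gamma}\Big)\,\log\Big(\frac{\log\gamma}{\log\bar M}\Big),\qquad \bar M=\min\{M,\gamma^{1/4}\}.$$

We give an algorithm that attains this ratio and prove that no procedure does better. In particular, the oracle can be matched within a constant factor if and only if $M=O(\log\gamma/\log\log\gamma)$.

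## 1. INTRODUCTION

We study multi-stream quickest change detection when only one stream can be sampled at a time and the change is unspecified. The agent does not know when it occurs, how many streams it affects, which ones they are, or the sizes and signs of the shifts. A large shift in one stream calls for a quick scan of all streams, while a faint shift in many streams calls for a long look at a few. The agent must be ready for both at every moment.

Our starting point is the work of Kartzman, Robinson and Hale [9], who combine $\epsilon$-greedy sampling with a generalized likelihood ratio (GLR) statistic. For one affected stream, fixed $M$, and a change at time zero, they come within a constant factor of the known-shift delay without a lower bound on the shift. Decaying exploration improves the constant in [8]. Other guarantees assume known post-change laws [2, 6, 18], a finite set of candidates [5, 16], or a known lower bound on the shift [17]. Procedures for many streams with an unknown affected subset appear in [12, 19], without matching bounds on the delay. None of these works determines what ignorance of the change costs as $M$ grows. The closest static problem is the search for a biased coin of unknown rarity and bias, for which [7] gives bounds that agree up to logarithmic factors.

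In this paper, we find the order of this cost for all $M$, for general shift vectors, and for the worst-case change time. The lower bound shows that every procedure has a time scale on which it nearly repeats its previous allocation of samples, so that it can barely exploit what it sees. The upper bound lets a suspicious stream take its future samples early, instead of giving it additional samples.

Several ingredients have precedents. Running searches of many breadths at once appears in [7, 10], a logarithmic cost for universal restart schedules in [13], and harmonic sampling weights in [1]. Our oracle adapts the stay-or-switch rule of [18], and its lower bound uses an arm-swapping argument in the spirit of [15]. Finding a stable time scale by pigeonholing is an idea from [3, 4].

## 2. PROBLEM FORMULATION

We recall the single-stream benchmark and then define the cost of adaptation.

### 2.1 Background

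For one stream with a known mean shift $\theta$, the optimal delay under average run length $\gamma$ is asymptotic to $2\log\gamma/\theta^2$ [11, 14]. If $s$ of $M$ streams shift by $\theta$, the agent must also find one of them, which takes about $M/(s\theta^2)$ samples. Theorem 1 shows that these two costs describe the oracle for unequal shifts as well.

### 2.2 Problem Statement

Let $M\ge2$. At time $t$ the agent chooses $A_t\in[M]$, using past data and independent randomization, and observes

$$X_t=\mu_{A_t}\mathbf 1\{t>\nu\}+\xi_t .$$

The noise variables $\xi_t$ are independent $\mathcal N(0,1)$. The change-point $\nu\ge0$ and the vector $\mu\in\mathbb R^M$ are unknown. We write $\mathbb P_{\nu,\mu}$ for the resulting law and $\mathbb P_\infty$ for the law with no change.

A procedure is a sampling rule $A$ together with a stopping time $\tau\geq 1$. Let $\mathcal C_\gamma$ be the set of procedures with $\mathbb E_\infty\tau\ge\gamma$. Following [14], define

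$$\mathrm{CADD}_\mu(\tau,A)=\sup_{\nu:\ \mathbb P_\infty(\tau>\nu)>0}\mathbb E_{\nu,\mu}[\tau-\nu\mid\tau>\nu].$$

An oracle that knows $\mu$ up to a permutation $\pi$ of the streams has optimal delay

$$D^*(\mu)=\inf_{(\tau,A)\in\mathcal C_\gamma}\max_\pi\mathrm{CADD}_{\mu\circ\pi}(\tau,A).$$

Put $\ell=\log\gamma$. Let $\mu_{(1)}\ge\dots\ge\mu_{(M)}$ be the ordered values of $|\mu_m|$, and set

$$H(\mu)=\min_{s\in[M]}\frac{\ell+M/s}{\mu_{(s)}^2},\qquad \mathcal U=\{\mu\in[-1,1]^M:H(\mu)\le\sqrt\gamma\}.$$

The class $\mathcal U$ consists of changes that are no larger than the noise and can be detected well before a false alarm. It imposes no fixed lower bound on the shifts.

**PROBLEM 1.** *Determine the price of adaptation*

$$\rho^*(M,\gamma)=\inf_{(\tau,A)\in\mathcal C_\gamma}\ \sup_{\mu\in\mathcal U}\frac{\mathrm{CADD}_\mu(\tau,A)}{D^*(\mu)},$$

*and find a procedure that attains its order.*

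Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We assume that $\gamma$ exceeds an absolute constant. All $o(1)$ terms are uniform in $M$ and $\mu$ as $\gamma\to\infty$. Finally,

$$\bar M=\min\{M,\gamma^{1/4}\},\qquad \Psi=\log(1+\bar M/\ell)\,\log(\ell/\log\bar M).$$

## 3. ALGORITHM

The algorithm has two components, which we call *monitors*. Each has its own samples and its own alarm. Neither depends on $\mu$.

**The harmonic monitor.** Order the streams uniformly at random and keep the first $N=\min\{M,\lceil\ell^4\rceil\}$. Give rank $r$ a weight $w_r\propto1/(r+\ell)$, with $\sum_{r\le N}w_r=1$. For each *scale* $j=0,\dots,\lceil\ell\rceil$, set

$$b_j=\lceil160\log\ell\rceil4^j,\qquad q_j=\lceil256\ell\rceil4^j.$$

Each round consists of two steps.

1. *Explore.* Sample the stream of rank $r$ with probability $w_r$. For each $j$, the exploration samples of each stream are cut into consecutive batches of size $b_j$. If a batch is completed with absolute mean at least $2^{-j}/2$, and no test of scale $j$ is open, open a test of scale $j$ on that stream.
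2. *Exploit.* Take one sample for the open test with the smallest $j$. If no test is open, the step is unused. A test of scale $j$ closes after $q_j$ samples, and raises an alarm if their absolute mean is at least $2^{-j}/8$.

**The cascade monitor.** This monitor is used only when $M>\ell^4$. Set

$$K=\lceil\log_2\gamma\rceil,\qquad U=\lceil20\log\bar M\rceil,\qquad\lambda=C_0\log(\ell/\log\bar M).$$

Since $\ell/\log\bar M\ge4$, we can choose the absolute constant $C_0\ge1$ so that, for $\xi\sim\mathcal N(0,1)$,

$$\eta:=\mathbb E\big[\lceil\xi^2\rceil\mathbf 1\{\xi^2\ge\lambda\}\big]\le Ce^{-\lambda/4}\le\frac{\log\bar M}{100\,\ell}.\tag{1}$$

Time is divided into *frames* of $\lceil4\ell\rceil$ steps. A *probe* is attached to one stream and requests at most one sample per frame. The *score* of a block of $n$ samples with sum $S$ is $S^2/n$, which is twice its GLR statistic.

A probe collects a block of $2^j$ samples with integer *exponent* $v$ by the following routine $\mathrm{Run}(j,v)$. If $j=0$, it requests one sample in the current frame. If $j\ge1$, it performs $\mathrm{Run}(j-1,v)$ and computes the score $z$ of this first half. Then:

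- If $z<\lambda$, it waits until $2^{j-1+v^+}$ frames have passed since the block began, and performs $\mathrm{Run}(j-1,v)$.
- If $z\ge\lambda$, it starts $\mathrm{Run}(j-1,v-\lceil z\rceil)$ in the next frame.

By induction, $\mathrm{Run}(j,v)$ occupies at most $2^{j+v^+}$ frames. The data affect when its samples are taken, but never how many are taken.

For each $u=1,\dots,U$, create $\lceil2^u\ell/U\rceil$ probes of type $u$. Each is attached to an independent uniformly random stream. It repeats cycles of exactly $2^{K+u}$ frames, performing $\mathrm{Run}(K,u)$ at the start of each cycle. Its initial position in the cycle is independent and uniform, and the earlier part of that cycle is simulated with artificial $\mathcal N(0,1)$ data.

Each request is served by a separate time step of its frame. The monitor raises an alarm if a frame has more requests than steps, or if a block completed after time zero has score at least $4\ell$.

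**The full procedure.** Let $\Gamma=\lceil\gamma\rceil$. Run the two monitors on alternate time steps, for $\Gamma$ steps each, and stop if either raises an alarm. When $M\le\ell^4$, use two copies of the harmonic monitor. If the run ends without an alarm, toss a fair coin to decide between stopping and starting a fresh run.

## 4. MAIN RESULTS

We state three theorems and then interpret the resulting formula.

### 4.1 Statements of Results

The first theorem identifies the oracle's delay for each shift vector.

**THEOREM 1.** *For every $M\ge2$ and $\mu\in\mathcal U$, we have $D^*(\mu)\asymp H(\mu)$.*

PROOF. See Section 6.3. □

The second bounds the delay of our algorithm at every change time.

**THEOREM 2.** *The procedure of Section 3 belongs to $\mathcal C_\gamma$ and satisfies*

$$\mathrm{CADD}_\mu\le C(1+\Psi)H(\mu)\qquad\text{for all }\mu\in\mathcal U.$$

PROOF. See Section 6.3. □

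The third shows that this factor is unavoidable.

**THEOREM 3.** *For every procedure in $\mathcal C_\gamma$, some $\mu\in\mathcal U$ satisfies $\mathrm{CADD}_\mu\ge c(1+\Psi)H(\mu)$. Consequently, for every $M\ge2$,*

$$\rho^*(M,\gamma)\asymp1+\log\Big(1+\frac{\bar M}{\log\gamma}\Big)\log\Big(\frac{\log\gamma}{\log\bar M}\Big).$$

PROOF. See Section 6.3. □

### 4.2 Discussion and Application of Results

The formula has the following special cases.

| Number of streams | Order of $\rho^*$ |
|---|---|
| $M\le\ell/\log\ell$ | $1$ |
| $\ell/\log\ell\le M\le\ell$ | $M\log\ell/\ell$ |
| $\ell^2\le M\le\exp(\ell^{0.9})$ | $\log M\cdot\log\log\gamma$ |
| $M\ge\gamma^{0.01}$ | $\log\gamma$ |

The first row extends the constant-factor conclusion of [9] to the worst-case change time and to any number of affected streams. Theorem 3 shows that this conclusion fails, for every algorithm, once $M\log\ell/\ell\to\infty$.

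The two factors of $\Psi$ have different sources. For large $M$, the first counts the breadths of search that compete for samples under a common deadline. The second is the amount of log-likelihood that a stream must accumulate before its sampling can be accelerated. Each acceleration makes the allocation less even, and the entropy of an allocation is at most $\log M$. This allowance must be shared among about $\log\gamma$ time scales, so at a typical scale only rare events can trigger an acceleration.

The second factor comes from comparing the allocations just before and just after the change (Lemma 5). An analysis restricted to $\nu=0$ has no such comparison available.

## 5. CONCLUSION

We determined the order of the oracle delay and of the price of adaptation in Gaussian bandit change detection, for any number of streams. Our constants are not optimized, and the cascade monitor, which maintains polynomially many probes, is meant to establish achievability. Sharp constants, several simultaneous sensors, and the criterion that also conditions on the worst pre-change history are not treated here.

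## 6. APPENDIX

### 6.1 Basic Facts

**FACT 1 (GAUSSIAN TAILS).** *Let $\xi\sim\mathcal N(0,1)$. Then $\mathbb P(\xi\ge y)\le e^{-y^2/2}$ for $y\ge0$. The hazard rate of $\xi$ is increasing and is at most $|y|+1$ at $y$. In particular, for $y\ge0$, the law of $\xi-y$ given $\xi\ge y$ is stochastically smaller than that of $|\xi|$.*

**FACT 2 (DOOB'S INEQUALITIES).** *(i) If $n$ noise variables are selected predictably and $W$ is their largest absolute partial sum, then $\mathbb EW^2\le4\mathbb En$. (ii) If $g_1,g_2,\dots\ge0$ are i.i.d., then $\mathbb P(\exists i:g_1+\dots+g_i>i)\le\mathbb Eg_1$.*

**FACT 3 (DIVERGENCES).** *For any two probability laws, $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.*

### 6.2 Supporting Lemmas

Lemmas 1–3 serve the upper bounds. For $\mu\in\mathcal U$, choose $s$ attaining $H(\mu)$, and put $\theta=\mu_{(s)}$ and $\alpha=s/M$. Then

$$H(\mu)=(\ell+1/\alpha)/\theta^2,\qquad\theta^{-2}\le\sqrt\gamma,\qquad1/\alpha\le\min\{M,\sqrt\gamma\}\le\bar M^2.$$

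Call a monitor with alarm time $\sigma$ *valid* if $\mathbb P_\infty(\sigma\le\Gamma)\le1/4$, and define

$$d_\mu=\max_{0\le\nu<\Gamma}\mathbb E_{\nu,\mu}(\min\{\sigma,\Gamma\}-\nu)^+.$$

**LEMMA 1.** *Combining two valid monitors as in Section 3 gives a procedure in $\mathcal C_\gamma$ with $\mathrm{CADD}_\mu\le C(1+d)$, where $d$ is the smaller of their values of $d_\mu$.*

PROOF. Under $\mathbb P_\infty$, a run lasts all $2\Gamma$ steps with probability at least $1/2$. Hence $\mathbb E_\infty\tau\ge\gamma$. For the same reason, conditioning on survival to $\nu$ within a run at most doubles the expected remaining length of that run, which is at most $2d+2$ without this conditioning. The $i$th later run starts with probability at most $2^{-i}$ and then has mean length at most $2d+2$. □

**LEMMA 2.** *The harmonic monitor is valid. If $N=M$ or $\alpha\ge\ell^{-3}$, then*

$$d_\mu\le C\big(1+\log(1+N/\ell)\log\ell\big)H(\mu).$$

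PROOF. Under $\mathbb P_\infty$ each test raises an alarm with probability at most $2\gamma^{-2}$, and at most $\Gamma$ tests receive a sample. This proves validity.

Let $r$ be the first rank whose stream has $|\mu_m|\ge\theta$. Then $\mathbb Er\le1/\alpha$ and $\mathbb P(r>N)\le1/\gamma$. The event $r>N$ therefore contributes at most $2$ to $d_\mu$. Condition on an ordering with $r\le N$. Choose $k$ with $2^{-k}\le\theta<2^{1-k}$, and let $D$ count the rounds begun after $\nu$ and by time $\min\{\sigma,\Gamma\}$.

Call a batch of scale $j$ *noisy* if its average noise exceeds $2^{-j}/4$ in absolute value. This has probability at most $p=2\ell^{-5}$. Let $B_j$ count the tests of scale $j$ that are open during the $D$ rounds. They are of three kinds.

- At most one was opened by time $\nu$.
- Some are opened later by noisy batches. At most $N$ batches of scale $j$ are in progress at $\nu$, and at most $N+D/b_j$ begin in the $D$ rounds. The exploration schedule is independent of the noise, and the noise of a batch is independent of the past when it begins. So the expected number of these tests is at most $p(2N+\mathbb ED/b_j)$.
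- The rest are opened after $\nu$ on streams with $|\mu_m|\ge2^{-j}/4$. Each, if completed, raises an alarm with probability at least $1/2$. So their expected number is at most $2$.

Thus $\mathbb EB_j\le4+p\,\mathbb ED/b_j$.

At most $\sum_{j\le k}q_jB_j$ rounds serve a test of scale at most $k$. In all other rounds no test of scale $k$ is open. The rounds with no such test form at most $B_k+1$ intervals, each starting at a stopping time. A post-change batch of scale $k$ from rank $r$ meets the opening threshold with probability at least $1/2$. Each interval therefore has conditional mean length at most $4b_k/w_r$. It follows that

$$\mathbb ED\le\sum_{j\le k}q_j\Big(4+\frac{p\,\mathbb ED}{b_j}\Big)+\frac{4b_k}{w_r}\Big(5+\frac{p\,\mathbb ED}{b_k}\Big).$$

We have $1/w_r\le(r+\ell)\log(1+N/\ell)$. The coefficient of $\mathbb ED$ on the right is thus at most $Cp(\ell^2+\ell^4\log\ell)\le1/2$. Since $D$ is bounded,

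$$\mathbb ED\le C\theta^{-2}\big(\ell+(r+\ell)\log(1+N/\ell)\log\ell\big).$$

Averaging over $r$ proves the claim. □

**LEMMA 3.** *Let $M>\ell^4$. The cascade monitor is valid. If $\alpha\le\ell^{-3}$, then $d_\mu\le CU\lambda H(\mu)$.*

PROOF. Consider ideal probes whose requests are always served. They agree with the actual probes until the first alarm.

*Validity.* Under $\mathbb P_\infty$ the ideal probes are independent. Because its position is uniform, a probe of type $u$ requests a sample in a given frame with probability $2^{-u}$. The number of requests in a frame is therefore a sum of independent indicators with mean at most $\ell+1$. It exceeds $4\ell$ with probability at most $e^{(e-1)(\ell+1)-4\ell}\le\gamma^{-2}$.

A cycle contains fewer than $2^{K+1}$ blocks, and each has score at least $4\ell$ with probability at most $2\gamma^{-2}$. The expected number of such blocks completed in a given frame is thus at most $4(\ell+1)\gamma^{-2}$. A union bound over frames gives validity.

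*Good blocks.* Index a probe's noise variables by their order within the cycle. Its *null trajectory* is its behavior when its samples equal these noise variables. Let $v(J)$ be the exponent of a block $J$ in that trajectory. The drop $\delta(J)=u-v(J)$ does not depend on $u$. It is a sum of at most $K$ terms determined by disjoint blocks, and these terms are i.i.d. with mean $\eta$.

Let $k$ be the least integer with $\theta^22^k\ge4\lambda$. For a block $J$ of size $2^k$, let $J_i\supset J$ be the block of size $2^{k+i}$. Call $J$ *good* if $\delta(J)\le U/2$, the first half of $J$ has null score below $\lambda$, and for every $30\le i\le K-k$:

(a) at least $2^{k+3i/4}$ samples of $J_i$ come after $J$;

(b) the noise sum over $J_i$ is at most $2^{i/4}2^{(k+i)/2}$ in absolute value;

(c) $v(J_i)\le v(J)+i$.

Choose $J$ uniformly among the $2^{K-k}$ blocks of its size. The first two conditions fail with probabilities at most $2K\eta/U$ and $\eta$. Condition (a) fails with probability at most $\sum_{i\ge30}2^{1-i/4}<0.07$, and (b) with probability at most $\sum_{i\ge30}2^{-i/2}<0.01$. By Fact 2(ii), (c) fails with probability at most $\eta$. By (1), $J$ is good with probability at least $1/2$. Goodness does not depend on $u$.

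*Some probe is in a good block.* Let $f$ be the frame containing time $\nu+1$, and fix an integer $1\le v\le U/2$. Call a probe *$v$-ready* if its stream has $|\mu_m|\ge\theta$ and, in its null trajectory, frame $f$ falls within a good block of exponent $v$. Such a block occupies at least $2^{k-1+v}$ frames. So a probe of type $u$ is $v$-ready with probability at least

$$\alpha\,2^{K-k}\,\mathbb P\big(J\text{ good},\ \delta(J)=u-v\big)\,\frac{2^{k-1+v}}{2^{K+u}}.$$

Multiply by $2^u\ell/U$ and sum over $u$. Since $v+\delta(J)\in[1,U]$ for good $J$, the expected number of $v$-ready probes is at least $\alpha\ell2^v/(4U)$. Readiness is independent across probes, so

$$\mathbb P(\text{no probe is }v\text{-ready})\le\exp\big(-\alpha\ell2^v/(4U)\big).\tag{2}$$

*A ready probe raises an alarm quickly.* Up to and including frame $f$, the probe makes the same requests as in its null trajectory. Hence $J$ and all the $J_i$ have their null exponents, and every sample after $J$ is post-change. By (a) and (b), the actual score of $J_i$, for $i\ge30$, is at least

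$$(\theta2^{k/2}-1)^22^{i/2}\ge\lambda2^{i/2}\ge\max\{\lambda,3i\}.$$

By (c), $J_{30}$ is complete within $2^{k+v+60}$ frames of $f$. If $J_i$ is the second half of $J_{i+1}$, the two blocks finish together. Otherwise the second half starts immediately, with exponent at most $v-2i$, and takes at most $2^{k+i}+2^{k+v-i}$ frames.

Let $i^*\ge30$ be minimal with $2^{i^*/2}\ge4\ell$. Then $2^{i^*}\le C\ell^2$, and $k+i^*\le K$ because $2^k\le8\lambda\sqrt\gamma$. Completing $J_{i^*}$ raises an alarm, and this happens within $C2^k(2^v+\ell^2)$ frames of $f$.

Let $v_0$ be minimal with $\alpha\ell2^{v_0}\ge4U$. Since $\alpha\le\ell^{-3}$, we have $2^{v_0}\ge\ell^2$. Since $\alpha\ge\bar M^{-2}$, we have $v_0\le U/2$, and the bound (2) at $v=\lfloor U/2\rfloor$ is at most $1/\gamma$. For $v_0\le v\le U/2$, the delay exceeds $C\ell2^{k+v}$ steps with probability at most $\exp(-2^{v-v_0})$. Summing over $v$ gives

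$$d_\mu\le C\ell2^{k+v_0}+\Gamma/\gamma\le\frac{CU\lambda}{\alpha\theta^2}.\qquad\square$$

Lemmas 4–7 concern an arbitrary procedure in $\mathcal C_\gamma$. We let it continue sampling after $\tau$ in any fixed way. Lemma 4 is the standard argument from [11].

**LEMMA 4.** *For each integer $1\le T<\gamma$, there is a $\nu$ with $\mathbb P_\infty(\tau>\nu)>0$ and $\mathbb P_\infty(\tau\le\nu+T\mid\tau>\nu)\le T/\gamma$.*

PROOF. Otherwise $\mathbb E_\infty\tau\le T\sum_{j\ge0}\mathbb P_\infty(\tau>jT)<T\sum_{j\ge0}(1-T/\gamma)^j=\gamma$. □

Given $\nu\ge T$, let $n_m^-$ and $n_m$ count the samples of stream $m$ in $(\nu-T,\nu]$ and $(\nu,\nu+T]$, respectively. Write $\mathsf P=\mathbb P_\infty(\cdot\mid\tau>\nu)$, with expectation $\mathsf E$.

**LEMMA 5.** *There are integers $T\in[\gamma^{0.3},\gamma^{0.4}]$ and $\nu\ge T$ such that*

$$\mathsf P(\tau\le\nu+T)\le2\gamma^{-0.6},\qquad\sum_m\mathsf E(n_m-n_m^-)^+\le CT\sqrt{\frac{\log\bar M}{\ell}}.$$

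PROOF. Put $j_0=\lceil0.3\log_2\gamma\rceil$ and $j_1=\lfloor0.4\log_2\gamma\rfloor$. Apply Lemma 4 with window length $2^{j_1}$ to obtain $\nu_0$, and condition on $\tau>\nu_0$. Partition this window into intervals of length $2^j$. Let $e_j\in[0,\log M]$ be the expected entropy of the empirical distribution of the actions in a uniformly chosen interval.

If the two halves of an interval have empirical distributions $p$ and $q$, Fact 3 gives

$$\mathrm{Ent}\Big(\frac{p+q}2\Big)-\frac{\mathrm{Ent}(p)+\mathrm{Ent}(q)}2=\frac12\mathrm{KL}\Big(p\,\Big\|\,\frac{p+q}2\Big)+\frac12\mathrm{KL}\Big(q\,\Big\|\,\frac{p+q}2\Big)\ge\frac{\mathrm{TV}(p,q)^2}2.$$

The increment $e_{j+1}-e_j$ is the average of the expected left side over intervals of length $2^{j+1}$. These increments sum to at most $\log M$. So for some $j\in[j_0,j_1)$, some interval of length $2^{j+1}$ has $\mathbb E\,\mathrm{TV}(p,q)^2\le C\log M/\ell$.

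Let $\nu$ be its midpoint and $T=2^j$. Then $\sum_m(n_m-n_m^-)^+=T\,\mathrm{TV}(p,q)$. The event $\tau>\nu$ has conditional probability at least $1/2$, so conditioning on it at most doubles probabilities and expectations. This proves both claims when $M=\bar M$. If $M>\bar M$, then $\log\bar M=\ell/4$ and the second claim is trivial. □

For Lemmas 6 and 7, fix this $\nu$ and $T$ and a number $h\ge1$. From now on $\theta\in(0,1]$ and $\alpha$ are free parameters. Let $S_{m,n}$ be the sum of the first $n$ samples of stream $m$ after $\nu$, extended by independent $\mathcal N(0,1)$ variables if necessary. Define

$$\Lambda_{m,n}=e^{\theta S_{m,n}-\theta^2n/2},\qquad\kappa_m=\inf\{n:\Lambda_{m,n}\ge e^h\},\qquad Y_m(\theta)=\Lambda_{m,\kappa_m}\mathbf 1\{\kappa_m\le n_m\}.$$

We say that stream $m$ *crosses* if $\kappa_m\le n_m$. Lemma 6 shows that detection requires many crossings. Lemma 7 limits the total number of crossings over several values of $\theta$.

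**LEMMA 6.** *Let $0<\alpha\le1/2$. Suppose that each stream independently receives shift $\theta$ at time $\nu$ with probability $\alpha$, and no shift otherwise. The resulting law $\mathsf Q$, conditional on $\tau>\nu$, satisfies*

$$\mathsf Q(\tau\le\nu+T)\le\mathsf P(\tau\le\nu+T)+2\alpha\sum_m\mathsf EY_m(\theta)+4\alpha\theta e^h\sqrt T.$$

PROOF. Let $\tilde{\mathsf Q}$ be the modification of $\mathsf Q$ in which a stream's shift is switched off once it crosses. The two laws agree up to and including the first crossing by an affected stream. Therefore

$$\mathsf Q(\tau\le\nu+T)\le\tilde{\mathsf Q}(\tau\le\nu+T)+\tilde{\mathsf Q}(\text{an affected stream crosses}).\tag{3}$$

Let $\tilde\Lambda_m$ be the current likelihood ratio of stream $m$, frozen at $\kappa_m$. Under $\tilde{\mathsf Q}$ the observed history has density $\prod_m(1-\alpha+\alpha\tilde\Lambda_m)$ with respect to $\mathsf P$. The posterior probability that stream $m$ is affected is thus at most $2\alpha\tilde\Lambda_m$.

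Given the past and the action, each observation has law $(1-p)\mathcal N(0,1)+p\,\mathcal N(\theta,1)$ for some $p\le2\alpha e^h$. Its $\chi^2$ divergence from $\mathcal N(0,1)$ is $p^2(e^{\theta^2}-1)\le8\alpha^2e^{2h}\theta^2$. By the chain rule for KL divergence and Fact 3, the laws of the history up to $\nu+T$ under $\tilde{\mathsf Q}$ and $\mathsf P$ are within $2\alpha\theta e^h\sqrt T$ in total variation.

By the posterior bound, the last term of (3) is at most the $\tilde{\mathsf Q}$-expectation of $\min\{1,2\alpha\sum_mY_m(\theta)\}$. Replacing $\tilde{\mathsf Q}$ by $\mathsf P$ in both terms proves the lemma. □

**LEMMA 7.** *Let $\theta_0,\theta_1,\dots\in(0,1]$ be a finite sequence with $\theta_i^2\ge2\theta_{i+1}^2$. Then*

$$\sum_i\theta_i^{-2}\sum_m\mathsf EY_m(\theta_i)\le\frac Ch\Big(T+e^h\sum_m\mathsf E(n_m-n_m^-)^+\Big).$$

PROOF. Fix $m$ and $\theta$, and note that $n_m^-$ is known at time $\nu$. Let $G$ be the event that $\Lambda_{m,n}\ge e^{h/2}$ for some $n\le n_m^-$.

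Apply optional stopping at the first such $n$. It shows that $\mathsf E[Y_m(\theta);G]$ is at most the probability of $G$ when the samples have mean $\theta$. Under that law, $\log\Lambda_{m,n}$ equals $\theta^2n/2$ plus $\theta$ times a standard Gaussian random walk. Let $W^-$ be the largest absolute value of such a walk over $n_m^-$ steps. Then

$$\mathsf E[Y_m(\theta);G]\le\mathsf P(\theta^2n_m^->h/2)+\mathsf P(\theta W^-\ge h/4).$$

On $G^c$, a crossing requires $\kappa_m>n_m^-$ and $S_{m,\kappa_m}-S_{m,n_m^-}\ge h/(2\theta)$. Let

$$W^+=\max_{n_m^-<n\le n_m}|S_{m,n}-S_{m,n_m^-}|,$$

with the empty maximum equal to $0$. Given the past, a crossing occurs when the new sample $X$ is at least some $y>0$, and then $Y_m(\theta)=e^he^{\theta(X-y)}$. By Fact 1, the conditional mean of this quantity given the crossing is at most $e^h\,\mathbb Ee^{|\xi|}\le3e^h$. The event $G^c$ is decided before that sample, so

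$$\mathsf E[Y_m(\theta);G^c]\le3e^h\,\mathsf P(\theta W^+\ge h/2).$$

The laws of $W^\pm$ do not depend on $\theta$, and $\sum_i\theta_i^{-2}\mathbf 1\{\theta_i^{-2}\le x\}\le2x$ for all $x\ge0$. Hence

$$\sum_i\theta_i^{-2}\mathsf EY_m(\theta_i)\le C\Big(\frac{\mathsf En_m^-}h+\frac{\mathsf E(W^-)^2}{h^2}+\frac{e^h\,\mathsf E(W^+)^2}{h^2}\Big).$$

Fact 2(i) gives $\mathsf E(W^-)^2\le4\mathsf En_m^-$ and $\mathsf E(W^+)^2\le4\mathsf E(n_m-n_m^-)^+$. Sum over $m$, using $\sum_mn_m^-=T$ and $h\ge1$. □

### 6.3 Proofs of Main Results

**PROOF OF THEOREM 1.** Write $H=H(\mu)$.

*Upper bound.* Take $s$ attaining $H$, and put $\theta=\mu_{(s)}$, $\alpha=s/M$ and $g=\lceil\ell\rceil$. A *visit* picks a uniformly random stream and samples it in batches of size $\lceil16/\theta^2\rceil$. It ends after the first batch at which the mean of all its samples is below $\theta/2$ in absolute value. Arrange successive visits in groups of $g$, and raise an alarm if a group is unfinished after $4g$ batches.

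Under $\mathbb P_\infty$, the number $L$ of batches in a visit satisfies $\mathbb P(L>i)\le2e^{-2i}$, so $\mathbb Ee^L\le e^2$. A group therefore raises an alarm with probability at most $e^{2g-4g}\le\gamma^{-2}$, and this monitor is valid.

A post-change visit to a stream with $|\mu_m|\ge\theta$ ends with probability at most $\sum_{i\ge1}e^{-2i}<1/2$. So each group begun after $\nu$ raises an alarm with probability at least $1-(1-\alpha/2)^g\ge c\min\{1,\alpha\ell\}$. Every group lasts at most $C\ell/\theta^2$ steps. Thus $d_{\mu\circ\pi}\le CH$ for every $\pi$. Lemma 1, applied to two copies, gives $D^*(\mu)\le CH$.

*Lower bound.* Fix a procedure in $\mathcal C_\gamma$. Let $T=\lfloor c_0H\rfloor$ for a small absolute constant $c_0$, and take $\nu$ from Lemma 4. Number the coordinates so that $|\mu_a|=\mu_{(a)}$, and assign these *labels* to streams by a uniformly random permutation. We condition throughout on $\tau>\nu$, which is independent of the permutation.

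Let $n_a$ count the samples of label $a$ in $(\nu,\nu+T]$, and let $Q=\sum_an_a\mu_a^2$. We first show that

$$\mathbb P(Q>\ell/4)\le1/4.\tag{4}$$

Labels $a>M/\ell$ have $\mu_a^2\le2\ell/H$, so they contribute at most $2c_0\ell$ to $Q$. They make up at least half of all labels, so one of them, say $b$, has $\mathbb En_b\le2T/M$.

Now fix $a\le M/\ell$ with $\Delta=|\mu_a|>0$. Then $|\mu_b|\le\Delta$ and $\Delta^2\le\min\{1,2M/(aH)\}$. Say that a stream *exits* when the number $n$ and sum $S$ of its samples in the window first satisfy $n\ge\Delta^{-2}$ or $|S|\ge1/\Delta$. Let $p_a$ be the probability that $b$ exits for this value of $\Delta$.

Compare an assignment of labels with the one in which $a$ and $b$ are transposed. On a history in which neither of their streams has exited, the log-likelihood ratio of the two assignments is at most $5$ in absolute value. Given such a history, the probabilities that a new sample from one of these streams causes an exit differ by a factor of at most $e^8$. Indeed, the means differ by at most $2\Delta$, and by Fact 1 the relevant hazard rates are at most $2/\Delta+2$.

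Transposition preserves the uniform law on assignments. Summing over time steps, we find that $a$ exits before $b$ with probability at most $Cp_a$. Likewise, the expected number of samples of $a$ taken while neither has exited is at most $C\,\mathbb En_b$. Since $n_a\Delta^2<1$ unless $a$ exits,

$$\mathbb P(a\text{ exits})\le Cp_a,\qquad\mathbb E[n_a\mu_a^2;\ a\text{ does not exit}]\le C\mu_a^2T/M+p_a.\tag{5}$$

Let $W$ be the largest absolute partial sum of the noise of label $b$ in the window. If $b$ exits, then either $n_b\ge1/(2\Delta^2)$ or $W\ge1/(2\Delta)$. In both cases $n_b+W^2\ge aH/(8M)$. By Fact 2(i),

$$\sum_{a\le M/\ell}p_a\le\frac{8M}H\,\mathbb E[n_b+W^2]\le80c_0.$$

Also $\sum_{a\le M}\min\{1,2M/(aH)\}\le(2M/H)(1+\log H)\le CM\ell/H$. Summing (5), the probability that some label $a\le M/\ell$ exits at its own level is at most $Cc_0$. Those that do not exit contribute at most $Cc_0\ell$ to $Q$ in expectation. Markov's inequality now gives (4) for small $c_0$.

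For each assignment, the log-likelihood ratio against $\mathbb P_\infty$ over the window is $Q/2+Z$, where $Z$ is the final value of a martingale with predictable variation $Q$. Stop this martingale before its variation exceeds $\ell/4$. Chebyshev's inequality gives $\mathbb P(Q\le\ell/4,\ Z>\ell/8)\le16/\ell$. Outside this event and the event in (4), the likelihood ratio is at most $\gamma^{1/4}$. Therefore

$$\mathbb P(\tau\le\nu+T)\le\frac14+\frac{16}\ell+\gamma^{1/4}\,\frac T\gamma\le\frac12.$$

So some permutation has conditional mean delay at least $T/2\ge cH$. □

**PROOF OF THEOREM 2.** Lemmas 1–3 show that the procedure belongs to $\mathcal C_\gamma$. If $M\le\ell^4$, then $N=M=\bar M$ and $\log(\ell/\log M)\asymp\log\ell$, so Lemmas 1 and 2 give the delay bound.

Let $M>\ell^4$. Then $\Psi\asymp\log\bar M\cdot\log(\ell/\log\bar M)\asymp U\lambda$. The function $x\log(\ell/x)$ is increasing on $(0,\ell/4]$, so $\Psi\ge c(\log\ell)^2$. If $\alpha\ge\ell^{-3}$, Lemma 2 gives $d_\mu\le C(\log\ell)^2H(\mu)\le C\Psi H(\mu)$ for the harmonic monitor. Otherwise Lemma 3 gives $d_\mu\le C\Psi H(\mu)$ for the cascade monitor. Lemma 1 completes the proof. □

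**PROOF OF THEOREM 3.** Since $\mathcal U$ is invariant under permutations, Theorem 1 gives $\sup_{\mu\in\mathcal U}\mathrm{CADD}_\mu/H(\mu)\ge c$. It therefore suffices to prove the following: if $\rho\ge1$ and $\mathrm{CADD}_\mu\le\rho H(\mu)$ for all $\mu\in\mathcal U$, then $\rho\ge c\Psi$. We may assume $\rho\le\Psi$. We may also assume $M\ge\sqrt\ell$, since otherwise $\Psi=o(1)$.

Take $\nu$ and $T$ from Lemma 5. Set

$$h=1+\frac1{16}\log\frac\ell{\log\bar M},\qquad\alpha_i=\frac{4^i}{\bar M},\qquad\theta_i^2=\frac{4\rho(\ell+1/\alpha_i)}T.$$

Here $i$ ranges over $0$ and those $i\ge1$ for which $1/\alpha_i\ge\max\{\ell,\sqrt{\bar M}\}$. Then $1/M\le\alpha_i\le\bar M^{-1/2}$, $\theta_i\le1$, and $\theta_i^2\ge2\theta_{i+1}^2$. Moreover,

$$\sum_i\frac1{1+\ell\alpha_i}\ge c\log(1+\bar M/\ell).\tag{6}$$

For $\bar M<4\ell$, the term $i=0$ gives (6). For larger $\bar M$, every term is at least $1/2$, and there are at least $\frac12\log_4(\bar M/\ell)$ terms.

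Fix $i$ and consider the random change of Lemma 6 with parameters $(\alpha_i,\theta_i)$. By the Paley–Zygmund inequality, at least $\alpha_iM/2$ streams are affected with probability at least $1/8$. On this event,

$$H(\mu)\le\frac{\ell+2/\alpha_i}{\theta_i^2}\le\frac T{2\rho},$$

so $\mu\in\mathcal U$ and $\mathrm{CADD}_\mu\le T/2$. Markov's inequality gives $\mathsf Q(\tau\le\nu+T)\ge1/16$.

Next, $\rho(1+\ell\alpha_i)\le C(\log\bar M)^2$. For $\bar M\ge\ell$ this follows from $\ell\alpha_i\le1$ and $\rho\le\Psi$. For $\sqrt\ell\le\bar M<\ell$ it follows from $\rho\le\Psi\le(\bar M/\ell)\log\ell$. Also $e^{2h}\le C\ell^{1/8}\le C\bar M^{1/4}$. Hence

$$\alpha_i^2\theta_i^2e^{2h}T=4\rho\alpha_i(1+\ell\alpha_i)e^{2h}\le C\bar M^{-1/4}(\log\bar M)^2=o(1).$$

Lemmas 5 and 6 now give $\sum_m\mathsf EY_m(\theta_i)\ge1/(40\alpha_i)$.

Multiply by $\theta_i^{-2}$, sum over $i$, and apply Lemmas 7 and 5:

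$$\frac T{160\rho}\sum_i\frac1{1+\ell\alpha_i}\le\frac{CT}h\Big(1+e^h\sqrt{\frac{\log\bar M}\ell}\Big)\le\frac{CT}h.$$

By (6), $\rho\ge c\,h\log(1+\bar M/\ell)\ge c\Psi$. Together with Theorems 1 and 2, this gives $\rho^*(M,\gamma)\asymp1+\Psi$. □
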